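# An Exact Augmented Lagrangian Function with Only as Many Multipliers as Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo, Liuzzi, Lucidi and Palagi showed that a nonlinear program with $n$ variables and $m$ two-sided constraints admits a continuously differentiable exact augmented Lagrangian function with $m$ multipliers. Under their assumptions, which include linear independence of the active gradients, we reduce the number of multipliers to the largest number $s$ of constraints active at a KKT point. Since $s\le\min\{m,n\}$, at most $2n$ variables are needed, however many constraints there are. The new function is explicit, and its evaluation takes two products with the constraint Jacobian and no linear system. For small values of the penalty parameter, its stationary points and local minimizers in a given level set correspond one-to-one to the KKT pairs and local solutions at or below that level, and its global minimizers correspond to the global solutions. Within a class of augmented Lagrangians of the usual additive form, the number $s$ cannot be lowered.

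**Keywords:** nonlinear programming, exact augmented Lagrangian function, two-sided constraints, number of multipliers

## 1. Introduction and assumptions

We study the problem

$$\min f(x)\quad\text{subject to}\quad l\le g(x)\le u, \tag{P}$$

where $l,u\in\mathbb R^m$ and $l_i<u_i$ for all $i$. The functions $f:\mathcal S\to\mathbb R$ and $g:\mathcal S\to\mathbb R^m$ are of class $C^2$ on an open set $\mathcal S\subseteq\mathbb R^n$. The feasible set $\mathcal F\subseteq \mathcal S$ is supposed nonempty.

An exact augmented Lagrangian turns (P) into one smooth unconstrained minimization in the primal and dual variables together. Such functions were introduced by Di Pillo and Grippo [4, 5] and refined in [8]. If the two sides of each constraint are treated separately, $2m$ multipliers are needed. Building on Bertsekas [1], Di Pillo, Liuzzi, Lucidi and Palagi [6] obtained an exact function $L_b$ with $m$ multipliers.

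The theory has since been extended to cone constraints [9, 14] and to Hilbert spaces [10], with the multiplier still ranging over the whole constraint space. In [7] the multipliers of simple bounds on the variables are eliminated. For general constraints, the exact penalty functions of Fletcher [13] and of Glad and Polak [15] dispense with dual variables, but each evaluation requires the solution of a linear system involving the constraint Jacobian; see [11] for an efficient implementation. To our knowledge, $m$ is the smallest number of multipliers obtained so far for (P) without such a system.

The saving in [6] is possible because the two sides of a constraint are never active together, so that they can share a multiplier. We let *all* constraints share a small pool of multipliers. The assignment of multipliers to constraints then has to vary with $x$. The difficulty is to make it vary smoothly without creating spurious stationary points.

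Let $Z=\{z\in\mathbb R^m:l\le z\le u\}$, let $\Pi$ be the projection onto $Z$, and let $N_Z(z)$ be the normal cone to $Z$ at $z$, which is empty if $z\notin Z$. We write $\nabla g(x)$ for the $n\times m$ matrix with columns $\nabla g_i(x)$, and we put

$$L(x,\lambda)=f(x)+\lambda^\top g(x),\qquad \rho(x)=g(x)-\Pi(g(x)).$$

We call $(\bar x,\bar\lambda)$ a *KKT pair*, and $\bar x$ a *KKT point*, if

$$\nabla_xL(\bar x,\bar\lambda)=0,\qquad \bar\lambda\in N_Z(g(\bar x)). \tag{1}$$

The active set at $x\in\mathcal F$ is $A_0(x)=\{i:g_i(x)\in\{l_i,u_i\}\}$. For a KKT pair we also put $A_+(\bar x,\bar\lambda)=\{i:\bar\lambda_i\ne0\}$.

The following assumptions, taken from [6], are in force throughout.

**Assumption A1.** If a sequence $x^j\in\mathcal S$ converges to a boundary point of $\mathcal S$, then $\|g(x^j)\|\to\infty$.

**Assumption A2.** One of the following holds:

(a) a feasible point is known, and $f$ is coercive on $\mathcal S$;

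(b) $\mathcal S$ is bounded, and $\nabla g(x)\rho(x)\ne0$ for all $x\in\mathcal S\setminus\mathcal F$.

**Assumption A3.** At each $x\in\mathcal F$ the vectors $\nabla g_i(x)$, $i\in A_0(x)$, are linearly independent.

We also suppose that $f$ is bounded below on bounded subsets of $\mathcal S$. This is used tacitly in the proof of [6, Proposition 3.4], and it is automatic if $f$ is continuous on $\bar{\mathcal S}$. Together with A2, it gives $\inf_{\mathcal S}f>-\infty$. By A1,

$$\{x\in\mathcal S:\|x\|\le R,\ \|g(x)\|\le R\}\quad\text{is compact for every }R. \tag{2}$$

Hence (P) has a nonempty compact set of global solutions. We denote the optimal value by $f^*$. By A3, every local solution is a KKT point with a unique multiplier, and

$$s:=\max\{|A_0(\bar x)|:\bar x\text{ is a KKT point of (P)}\}\le\min\{m,n\}.$$

For each integer $k\ge1$ we construct a $C^1$ function $L_c(x,\mu;\epsilon)$ on $\mathcal S\times\mathbb R^k$. Our main result, Theorem 6.4, is that for $k\ge s$ and small $\epsilon$ this function has the correspondence properties proved in [6] for stationary points, local minimizers and global minimizers. There is no need to know $s$, since $k=\min\{m,n\}$ is always admissible.

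For example, suppose that a coercive function is minimized over a regular $2m$-gon in the plane, described by $m$ two-sided linear constraints. Then $L_b$ has $m+2$ variables, while $L_c$ needs four.

For global minimizers alone, it suffices that one global solution have at most $k$ active constraints (Proposition 6.3). A dimension count shows that these bounds on $k$ cannot be relaxed within a class of functions containing $L_b$ and $L_c$ (Proposition 6.5).

The reduction has a price. A KKT pair is stationary for $L_b$ at every value of the penalty parameter. For $L_c$ we prove this, and the second order properties, once $\epsilon$ is small enough to separate active from inactive constraints. The threshold for $\epsilon$ therefore depends also on how close the inactive constraints are to their bounds. We make no claim about numerical performance.

Norms are Euclidean or spectral, and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. We always take $0<\epsilon\le1$. The letter $C$ denotes constants that may change from line to line. They are independent of $\epsilon$, of $\mu$, and of $x$ in the compact set under consideration.

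## 2. The augmented Lagrangian function

As in [6], we add to $f$ a term $\psi$ that enforces feasibility and complementarity, and a nonnegative term $\eta$ that determines the multiplier. The new ingredient is an $m\times k$ matrix $W(x;\epsilon)$, which converts $\mu\in\mathbb R^k$ into a multiplier $\lambda\in\mathbb R^m$.

### The matrix $W(x;\epsilon)$

We measure the slack of the $i$-th constraint by

$$d_i(x)=(g_i(x)-l_i)(u_i-g_i(x)),\qquad D(x)=\operatorname{diag}(d_i(x)).$$

Let $\theta(t)=1-10t^3+15t^4-6t^5$ on $[0,1]$, extended by $1$ for $t\le0$ and by $0$ for $t\ge1$. This is a $C^2$ function with values in $[0,1]$. Define the weights

$$a_i=\theta\big(d_i(x)/\epsilon-1\big),\qquad b_i=\theta\big(d_i(x)/\epsilon-2\big).$$

They are a smooth version of the active set estimates used, for instance, in [12]. We shall use the implications

$$d_i\le\epsilon\Rightarrow a_i=1,\qquad a_i\ne0\Rightarrow b_i=1,\qquad d_i\ge3\epsilon\Rightarrow a_i=b_i=0. \tag{3}$$

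For $1\le j<k$ and $b\in[0,1]$, let $G_j(b)$ be the rotation of $\mathbb R^k$ by the angle $\pi b/2$ in the plane of $e_j$ and $e_{j+1}$, oriented so that $G_j(1)e_j=e_{j+1}$. Put

$$R(b)=G_1(b)G_2(b)\cdots G_{k-1}(b),$$

with $R(b)=1$ if $k=1$. Products of this kind are the classical parametrization of orthogonal Hessenberg matrices [16].

Let $E_j=\operatorname{span}\{e_1,\dots,e_j\}$. For $j<k$, the factors $G_i$ with $i>j$ fix $E_j$ pointwise, those with $i\le j$ preserve $E_{j+1}$, and those with $i<j$ fix $e_{j+1}$. Therefore

$$R(0)=I,\qquad R(b)E_j\subseteq E_{j+1},\qquad R(1)e_j=e_{j+1}\qquad(1\le j<k). \tag{4}$$

In particular, $R(1)$ is a cyclic shift up to one sign. We define $W(x;\epsilon)$ as the matrix whose $i$-th row is $a_iv_i^\top$, where

$$v_1=e_1,\qquad v_i=R(b_1)R(b_2)\cdots R(b_{i-1})e_1\quad(i\ge2). \tag{5}$$

One may think of $\mu$ as a queue. A nearly active constraint takes the first entry and advances the queue. A clearly inactive constraint leaves the queue alone. An intermediate constraint advances it only partly.

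The queue is long enough on the set

$$\mathcal S_\epsilon=\{x\in\mathcal S:\ d_i(x)\le3\epsilon\text{ for at most }k\text{ indices }i\}.$$

The sets $\mathcal S_\epsilon$ are open and grow as $\epsilon$ decreases. Their union contains every feasible point with at most $k$ active constraints. Hence *any compact set of such points lies in $\mathcal S_\epsilon$ for all small $\epsilon$.*

**Proposition 2.1.**

(a) *The map $W(\cdot;\epsilon)$ is of class $C^2$, and $\|W\|\le\sqrt m$. On each compact subset of $\mathcal S$, its first derivatives are bounded by $C/\epsilon$.*

(b) *If $x\in\mathcal S_\epsilon$, then $WW^\top=\operatorname{diag}(a_i^2)$. In particular, $WW^\top\lambda=\lambda$ for every $\lambda$ supported on $\{i:d_i(x)\le\epsilon\}$.*

**Proof.** The rows of $W$ have norm at most one, and $W$ is a fixed smooth function of $(a,b)\in[0,1]^{2m}$. This gives (a).

For (b), the $v_i$ are unit vectors, so it suffices to show that $v_i^\top v_j=0$ whenever $i<j$ and $a_ia_j\ne0$. In that case $b_i=b_j=1$ by (3), and $k\ge2$. Cancelling the common orthogonal factors in (5) gives

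$$v_i^\top v_j=e_1^\top R(1)w,\qquad w=R(b_{i+1})\cdots R(b_{j-1})e_1.$$

At most $k$ of the numbers $b_1,\dots,b_m$ are nonzero, and $b_i,b_j$ are two of them. So at most $k-2$ factors in $w$ differ from the identity. By (4), $w\in E_{k-1}$, and hence $R(1)w\in\operatorname{span}\{e_2,\dots,e_k\}$. Thus $v_i^\top v_j=0$. The last assertion follows from (3). □

### The term $\psi$

For $(x,\mu)\in\mathcal S\times\mathbb R^k$ we use the abbreviations

$$\lambda=W(x;\epsilon)\mu,\qquad \tau=\frac{\epsilon^3}{1+\|\mu\|^2},\qquad z=\Pi(g(x)+\tau\lambda), \tag{6}$$

$$\gamma=g(x)-z,\qquad \hat\lambda=\lambda+\gamma/\tau. \tag{7}$$

The standard properties of the projection give

$$\hat\lambda\in N_Z(z),\qquad \gamma=0\iff\lambda\in N_Z(g(x)), \tag{8}$$

$$\|\gamma-\rho(x)\|\le\tau\|\lambda\|\le\sqrt m\,\tau\|\mu\|\le\sqrt m\,\epsilon^3. \tag{9}$$

We take the two-sided term of [1, 6], evaluated at $\lambda=W\mu$:

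$$\psi=\lambda^\top\gamma+\frac{\|\gamma\|^2}{2\tau}
=\min_{y\in Z}\Big\{\lambda^\top(g-y)+\frac{\|g-y\|^2}{2\tau}\Big\}
=\frac{\operatorname{dist}(g+\tau\lambda,Z)^2}{2\tau}-\frac\tau2\|\lambda\|^2. \tag{10}$$

The last expression shows that $\psi$ is a $C^1$ function of $(g,\lambda,\tau)$. Its partial derivatives are $\hat\lambda$, $\gamma$ and $-\|\gamma\|^2/(2\tau^2)$, respectively.

### The term $\eta$

We put $\eta=\epsilon^2\|r\|^2$, where

$$r(x,\mu;\epsilon)=\begin{pmatrix}\nabla g(x)^\top\nabla_xL(x,\lambda)\\ D(x)\lambda\\ \mu-W^\top\lambda\end{pmatrix},\qquad\lambda=W\mu. \tag{11}$$

The first two blocks play the role of the multiplier equation of [6, 15]. The third fixes the part of $\mu$ that no constraint is using. The residual is affine in $\mu$:

$$r=B\mu+r(x,0;\epsilon),\qquad B=\begin{pmatrix}P(x)W\\ I-W^\top W\end{pmatrix},\qquad P(x)=\begin{pmatrix}\nabla g(x)^\top\nabla g(x)\\ D(x)\end{pmatrix}. \tag{12}$$

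The augmented Lagrangian function is

$$\boxed{\,L_c(x,\mu;\epsilon)=f(x)+\lambda^\top\gamma+\frac{1+\|\mu\|^2}{2\epsilon^3}\|\gamma\|^2+\epsilon^2\|r\|^2.\,} \tag{13}$$

It is of class $C^1$ on $\mathcal S\times\mathbb R^k$. A small weight on a residual term already appears in [1]. Here the weight $\epsilon^2$ offsets the derivatives of $W$, which are of order $1/\epsilon$. The penalty $\epsilon^{-3}$ is in turn large enough to dominate the reciprocal of that weight.

### Cost of an evaluation

The matrix $W$ need not be formed. To compute $\lambda=W\mu$, start from $\nu=\mu$ and, for $i=1,\dots,m$, set $\lambda_i=a_i\nu_1$ and $\nu\leftarrow R(b_i)^\top\nu$. To compute $W^\top\lambda$, start from $\nu=0$ and, for $i=m,\dots,1$, set $\nu\leftarrow a_i\lambda_ie_1+R(b_i)\nu$.

If $\nu$ is stored cyclically, a step with $b_i\in\{0,1\}$ costs $O(1)$ operations. Any other step costs $O(k)$. Thus, given $f$, $\nabla f$ and $g$ at $x$, the value (13) requires:

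- one product with $\nabla g(x)$ and one with its transpose;
- $O(n+m+k+km')$ further operations, where $m'$ is the number of indices with $2\epsilon<d_i(x)<3\epsilon$.

## 3. Preliminary properties of $L_c$

In this section $k\ge1$ is arbitrary.

**Lemma 3.1.**

(a) *For each $\bar x\in\mathcal F$ the matrix $P(\bar x)$ is injective. Moreover, there is $\sigma>0$ such that $\|B\nu\|\ge\sigma\|\nu\|$ for all $x$ near $\bar x$, all $\epsilon$ and all $\nu\in\mathbb R^k$, the neighborhood being independent of $\epsilon$.*

(b) *For each compact $\mathcal K\subset\mathcal S$, the KKT pairs $(\bar x,\bar\lambda)$ with $\bar x\in\mathcal K$ form a compact set.*

**Proof.** If $P(\bar x)w=0$, then $w$ is supported on $A_0(\bar x)$ and $\nabla g(\bar x)w=0$. So $w=0$ by A3. By continuity, $\|P(x)w\|\ge\sigma_0\|w\|$ for some $\sigma_0>0$ and all $x$ near $\bar x$. For these $x$,

$$\|\nu\|\le\|\nu-W^\top W\nu\|+\sqrt m\,\|W\nu\|\le(1+\sqrt m/\sigma_0)\|B\nu\|,$$

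which proves (a).

Every KKT pair satisfies

$$P(\bar x)\bar\lambda=-\begin{pmatrix}\nabla g(\bar x)^\top\nabla f(\bar x)\\0\end{pmatrix}. \tag{14}$$

Since $P$ is uniformly injective on the compact set $\mathcal F\cap\mathcal K$, the multipliers in (b) are bounded. Conditions (1) are preserved under limits, and (b) follows. □

**Proposition 3.2.** *For all $(x,\mu)\in\mathcal S\times\mathbb R^k$,*

$$L_c\ \ge\ f(x)-m\epsilon^3+\frac{\|\gamma\|^2}{4\tau}+\epsilon^2\|r\|^2, \tag{15}$$

$$L_c\ \le\ f(x)+\lambda^\top\rho(x)+\frac{\|\rho(x)\|^2}{2\tau}+\epsilon^2\|r\|^2. \tag{16}$$

**Proof.** For (15), use $\lambda^\top\gamma\ge-\tau\|\lambda\|^2-\|\gamma\|^2/(4\tau)$ and $\tau\|\lambda\|^2\le m\epsilon^3$. For (16), take $y=\Pi(g(x))$ in (10). □

Fix $(x^\circ,\mu^\circ)\in\mathcal S\times\mathbb R^k$, with $x^\circ$ feasible in the case of A2(a). Put

$$\ell_\epsilon=L_c(x^\circ,\mu^\circ;\epsilon),\qquad\Omega_\epsilon=\{(x,\mu)\in\mathcal S\times\mathbb R^k:L_c(x,\mu;\epsilon)\le\ell_\epsilon\}.$$

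**Proposition 3.3.** *There is a compact set $\mathcal C\subset\mathcal S$ such that, for every $\epsilon\in(0,1]$:*

(a) *$\Omega_\epsilon\subseteq\mathcal C\times\mathbb R^k$, and $\mathcal C$ contains every $x\in\mathcal F$ with $f(x)\le\ell_\epsilon$;*

(b) *$\Omega_\epsilon$ is compact.*

*In the case of A2(a), moreover, $\|\gamma\|^2\le C\epsilon^3$ on $\Omega_\epsilon$.*

**Proof.** Under A2(a), inequality (16) gives $\ell_\epsilon\le C$. By (15), on $\Omega_\epsilon$ we then have $f(x)\le C$ and $\|\gamma\|^2\le C\epsilon^3$, and coercivity bounds $x$. Under A2(b), the set $\mathcal S$ is bounded and $\ell_\epsilon\le C\epsilon^{-3}$, so (15) gives $\|\gamma\|\le C$ on $\Omega_\epsilon$.

In both cases $x$ and $g(x)=z+\gamma$ are bounded on $\Omega_\epsilon$, independently of $\epsilon$. The same is true of $x$ and $g(x)$ when $x\in\mathcal F$ and $f(x)\le\ell_\epsilon$. So (a) follows from (2).

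For fixed $\epsilon$, the set $\Omega_\epsilon$ is closed in $\mathcal C\times\mathbb R^k$. Suppose it contains a sequence with $\|\mu^j\|\to\infty$ and $x^j\to\bar x$. Then $\tau^j\to0$ and $\tau^j\|\mu^j\|\to0$. By (15), $\gamma^j\to0$ and $r^j$ is bounded. By (9), $\rho(\bar x)=0$, so $\bar x\in\mathcal F$. Lemma 3.1(a) now gives $\|r^j\|\ge\sigma\|\mu^j\|-C\to\infty$, a contradiction. □

## 4. First order analysis

Let $\nabla_x\lambda$ and $\nabla_xr$ be the transposed Jacobians, with respect to $x$, of $W(x;\epsilon)\mu$ and $r(x,\mu;\epsilon)$. The chain rule gives

$$\nabla_xL_c=\nabla f(x)+\nabla g(x)\hat\lambda+(\nabla_x\lambda)\gamma+2\epsilon^2(\nabla_xr)\,r, \tag{17}$$

$$\nabla_\mu L_c=W^\top\gamma+\epsilon^{-3}\|\gamma\|^2\mu+2\epsilon^2B^\top r. \tag{18}$$

With a KKT pair $(\bar x,\bar\lambda)$ we associate the vector

$$\bar\mu=W(\bar x;\epsilon)^\top\bar\lambda. \tag{19}$$

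**Proposition 4.1.** *Let $(\bar x,\bar\lambda)$ be a KKT pair with $\bar x\in\mathcal S_\epsilon$. Then $W(\bar x;\epsilon)\bar\mu=\bar\lambda$, and $\gamma$ and $r$ vanish at $(\bar x,\bar\mu)$. This point is stationary for $L_c$, and $L_c(\bar x,\bar\mu;\epsilon)=f(\bar x)$.*

**Proof.** The vector $\bar\lambda$ is supported where $d_i(\bar x)=0$, so $W\bar\mu=\bar\lambda$ by Proposition 2.1(b). Then $\gamma=0$ by (8), and $r=0$ by (1), (11) and (19). The remaining assertions follow from (13), (17) and (18). □

The converse rests on the next inequality. It is the counterpart of [6, Proposition 4.3]; inequalities of this kind are used in [8] to adjust the penalty parameter.

**Proposition 4.2.** *Let $k\ge s$. There is $\bar\epsilon>0$ such that, for all $\epsilon\in(0,\bar\epsilon]$ and all $(x,\mu)\in\Omega_\epsilon$,*

$$\|\nabla L_c(x,\mu;\epsilon)\|\ge\|\gamma\|+\epsilon^3\|r\|. \tag{20}$$

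**Proof.** See Appendix A.1. □

**Proposition 4.3.** *Let $k\ge s$, and let $\epsilon\le\bar\epsilon$ with $\bar\epsilon$ as in Proposition 4.2. If $(\bar x,\bar\mu)\in\Omega_\epsilon$ is stationary for $L_c$, then $\bar x$ and $\bar\lambda=W(\bar x;\epsilon)\bar\mu$ form a KKT pair. Moreover, (19) holds and $L_c(\bar x,\bar\mu;\epsilon)=f(\bar x)$.*

**Proof.** By (20), $\gamma=0$ and $r=0$. Hence $\hat\lambda=\bar\lambda\in N_Z(g(\bar x))$, and (17) reduces to $\nabla_xL(\bar x,\bar\lambda)=0$. The last block of $r=0$ is (19), and the value of $L_c$ follows from (13). □

## 5. Second order analysis

In this section only, $f$ and $g$ are of class $C^3$. We denote by $\partial^2L_c$ the generalized Jacobian of $\nabla L_c$ in the sense of Clarke [2].

**Proposition 5.1.** *Let $(\bar x,\bar\lambda)$ be a KKT pair with $|A_0(\bar x)|\le k$, and let $H=\nabla_x^2L(\bar x,\bar\lambda)$. For all sufficiently small $\epsilon$, the gradient $\nabla L_c$ is Lipschitz near $(\bar x,\bar\mu)$, and the following hold.*

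(a) *Suppose that $\xi^\top H\xi>0$ for all $\xi\ne0$ orthogonal to the vectors $\nabla g_i(\bar x)$, $i\in A_+(\bar x,\bar\lambda)$. Then every matrix in $\partial^2L_c(\bar x,\bar\mu;\epsilon)$ is positive definite.*

(b) *Suppose that $\xi^\top H\xi<0$ for some $\xi$ orthogonal to the vectors $\nabla g_i(\bar x)$, $i\in A_0(\bar x)$. Then no matrix in $\partial^2L_c(\bar x,\bar\mu;\epsilon)$ is positive semidefinite.*

**Proof.** See Appendix A.3. □

Thus, under the strong second order sufficient condition and for small $\epsilon$, the unused components of $\mu$ cause no singularity.

## 6. Optimality results

We first show that, near $\mathcal F$, the function $L_c$ is bounded below by the objective value at a nearby feasible point.

**Lemma 6.1.** *Let $k\ge1$, and let $\mathcal K\subset\mathcal S$ be compact. There are an open set $\mathcal N$ with $\mathcal F\cap\mathcal K\subseteq\mathcal N\subseteq\mathcal S$ and a number $\hat\epsilon>0$ with the following property. For all $x\in\mathcal N$, $\mu\in\mathbb R^k$ and $\epsilon\le\hat\epsilon$, there is $x'\in\mathcal F$ such that*

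$$\|x'-x\|\le C\|\gamma\|,\qquad L_c(x,\mu;\epsilon)\ge f(x')+\frac{\|\gamma\|^2}{4\tau}+\frac{\epsilon^2}2\|r\|^2. \tag{21}$$

**Proof.** See Appendix A.2. □

In the next result, unlike [6, Proposition 6.2], the local solutions need not form an isolated set.

**Proposition 6.2.** *Let $k\ge s$, and let $\mathcal K\subset\mathcal S$ be compact. There is $\bar\epsilon>0$ such that, for all $\epsilon\le\bar\epsilon$ and all KKT pairs $(\bar x,\bar\lambda)$ with $\bar x\in\mathcal K$, the point $(\bar x,\bar\mu)$ is a local minimizer of $L_c$ if and only if $\bar x$ is a local solution of (P).*

**Proof.** Put $\zeta=1+\max_{\mathcal K}\|\nabla g\|$. By Lemma 3.1(b), we can choose $\bar\epsilon\le\min\{\hat\epsilon,1/(2\zeta^2)\}$ so that, for all $\epsilon\le\bar\epsilon$ and all the pairs in question,

$$\bar x\in\mathcal S_\epsilon,\qquad \nabla_x^2L(\bar x,\bar\lambda)+\epsilon^{-1}I\ \text{ is positive definite}. \tag{22}$$

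Fix such an $\epsilon$ and such a pair. By Proposition 4.1, $\gamma=0$ and $L_c=f(\bar x)$ at $(\bar x,\bar\mu)$.

Suppose that $\bar x$ is a local solution. As $(x,\mu)\to(\bar x,\bar\mu)$ we have $\gamma\to0$, so the feasible point $x'$ in (21) tends to $\bar x$. Hence $L_c(x,\mu;\epsilon)\ge f(x')\ge f(\bar x)$ near $(\bar x,\bar\mu)$.

Suppose now that $\bar x$ is not a local solution. Take feasible points $x^j\to\bar x$ with $f(x^j)<f(\bar x)$. Since $r(x^j,\cdot\,;\epsilon)$ need not have a zero, we first apply a proximal step to $x^j$. A related device is used for forward-backward envelopes [18].

For $y\in\mathcal F$ we have $\bar\lambda^\top(g(y)-g(\bar x))\le0$, and so

$$f(y)-f(\bar x)\ge L(y,\bar\lambda)-L(\bar x,\bar\lambda).$$

By (22), there is a closed ball $\mathcal B\subset\mathcal S$ centered at $\bar x$ such that $\bar x$ is the only minimizer of $f(y)+\|y-\bar x\|^2/(2\epsilon)$ on $\mathcal F\cap\mathcal B$.

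Let $y^j$ minimize $f(y)+\|y-x^j\|^2/(2\epsilon)$ on $\mathcal F\cap\mathcal B$. By compactness and the uniqueness just noted, $y^j\to\bar x$. For large $j$, Assumption A3 therefore provides $\lambda^j\in N_Z(g(y^j))$ with

$$\nabla_xL(y^j,\lambda^j)=-(y^j-x^j)/\epsilon.$$

Since $D(y^j)\lambda^j=0$, the vectors $P(y^j)\lambda^j$ converge to the right-hand side of (14). Lemma 3.1(a) then gives $\lambda^j\to\bar\lambda$. Consequently $\mu^j:=W(y^j;\epsilon)^\top\lambda^j\to\bar\mu$.

For large $j$ we have $y^j\in\mathcal S_\epsilon$, and so $W(y^j;\epsilon)\mu^j=\lambda^j$. At $(y^j,\mu^j)$ this gives $\gamma=0$ and $\|r\|\le\zeta\|y^j-x^j\|/\epsilon$. Therefore

$$L_c(y^j,\mu^j;\epsilon)\le f(y^j)+\zeta^2\|y^j-x^j\|^2\le f(y^j)+\frac{\|y^j-x^j\|^2}{2\epsilon}\le f(x^j)<f(\bar x).$$

So $(\bar x,\bar\mu)$ is not a local minimizer. □

For global minimizers, the condition $k\ge s$ can be weakened.

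**Proposition 6.3.** *Suppose that some global solution of (P) has at most $k$ active constraints. Then, for all sufficiently small $\epsilon$:*

(a) *the minimum of $L_c$ on $\mathcal S\times\mathbb R^k$ is attained and equals $f^*$;*

(b) *if $(\bar x,\bar\mu)$ is a global minimizer of $L_c$, then $\bar x$ is a global solution of (P), its multiplier is $\bar\lambda=W(\bar x;\epsilon)\bar\mu$, and (19) holds;*

(c) *every global solution in $\mathcal S_\epsilon$ gives, through (19), a global minimizer of $L_c$.*

**Proof.** For small $\epsilon$, the global solution in the hypothesis belongs to $\mathcal S_\epsilon$. By Proposition 4.1, $L_c$ then takes the value $f^*$.

Let $(x,\mu)$ be any point with $L_c(x,\mu;\epsilon)\le f^*$. By (15), $f(x)\le f^*+m$ and $\|\gamma\|^2\le C\epsilon^3$. By A2 and (2), $x$ lies in a compact set $\mathcal K\subset\mathcal S$ independent of $\epsilon$. By (9), $\|\rho(x)\|\le C\epsilon^{3/2}$.

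Let $\mathcal N$ be given by Lemma 6.1 for this $\mathcal K$. On $\mathcal K\setminus\mathcal N$ the function $\|\rho\|$ is bounded away from zero. Hence $x\in\mathcal N$ once $\epsilon$ is below a threshold independent of $(x,\mu)$.

Since $f(x')\ge f^*$, inequality (21) now forces

$$\gamma=0,\qquad r=0,\qquad x=x',\qquad L_c(x,\mu;\epsilon)=f(x)=f^*.$$

This proves (a), and (c) follows from Proposition 4.1. The first two blocks of $r=0$ say that $W\mu$ solves (14) at $x$, so $W\mu$ is the KKT multiplier by Lemma 3.1(a). The third block is (19). This proves (b). □

We can now state the main result.

**Theorem 6.4.** *Let the assumptions of Section 1 hold, and let $k\ge\max\{s,1\}$; for instance, let $k=\min\{m,n\}$. The function $L_c$ is continuously differentiable on $\mathcal S\times\mathbb R^k$, and $\Omega_\epsilon$ is compact for every $\epsilon\in(0,1]$. There is $\bar\epsilon>0$ such that, for every $\epsilon\in(0,\bar\epsilon]$, the map*

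$$(\bar x,\bar\lambda)\longmapsto\big(\bar x,\ W(\bar x;\epsilon)^\top\bar\lambda\big)$$

*is a bijection:*

(a) *from the KKT pairs of (P) with $f(\bar x)\le\ell_\epsilon$ onto the stationary points of $L_c$ in $\Omega_\epsilon$;*

(b) *from the local solutions of (P) with $f(\bar x)\le\ell_\epsilon$, paired with their multipliers, onto the local minimizers of $L_c$ that lie in $\Omega_\epsilon$;*

(c) *from the global solutions of (P), paired with their multipliers, onto the global minimizers of $L_c$ on $\mathcal S\times\mathbb R^k$.*

*In each case the inverse is $(\bar x,\bar\mu)\mapsto(\bar x,W(\bar x;\epsilon)\bar\mu)$, and $L_c(\bar x,\bar\mu;\epsilon)=f(\bar x)$.*

**Proof.** Differentiability was shown in Section 2, and compactness in Proposition 3.3.

The KKT points in $\mathcal C$, together with the global solutions, form a compact set of feasible points with at most $k$ active constraints. So they all lie in $\mathcal S_\epsilon$ for small $\epsilon$. Part (a) follows from Propositions 3.3(a), 4.1 and 4.3. Part (b) follows from (a) and Proposition 6.2 with $\mathcal K=\mathcal C$. Part (c) follows from Proposition 6.3. □

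We end with an elementary dimension count. Consider functions of the form $f+\psi+\eta$, where $\psi$ may depend on the constraints in any way but does not involve the objective, and where $\eta\ge0$ vanishes at the points that represent solutions. Both $L_b$ and $L_c$ have this form, and both satisfy the Lipschitz condition below. The exact penalty functions of [13, 15] do not have this form, since their multipliers are computed from $\nabla f$.

**Proposition 6.5.** *Let the constraints satisfy A1 and A3, let $\bar x\in\mathcal F$, and let $k<|A_0(\bar x)|$. Let $\epsilon_j\to0$. For each $j$, let $\psi(\cdot,\cdot\,;\epsilon_j)$ be a $C^1$ function on $\mathcal S\times\mathbb R^k$ such that $\nabla_x\psi(\bar x,\cdot\,;\epsilon_j)$ is locally Lipschitz.*

*Then there is a strongly convex quadratic $f$ for which $\bar x$ is the only global solution of (P) and the following holds. For every $j$ and every differentiable $\eta\ge0$, the function $f+\psi(\cdot,\cdot\,;\epsilon_j)+\eta$ has no stationary point of the form $(\bar x,\mu)$ at which $\eta$ vanishes.*

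**Proof.** For $\lambda\in N_Z(g(\bar x))$ put

$$f_\lambda(x)=\tfrac12\|x-\bar x-\nabla g(\bar x)\lambda\|^2.$$

There is a constant $C>0$, independent of $\lambda$, such that

$$\lambda^\top\nabla g(\bar x)^\top(x-\bar x)\le C\|\lambda\|\,\|x-\bar x\|^2\qquad\text{for all }x\in\mathcal F.$$

Near $\bar x$ this follows from Taylor's formula and $\lambda^\top(g(x)-g(\bar x))\le0$. Away from $\bar x$ it follows from the Cauchy–Schwarz inequality. Hence $\bar x$ is the only global solution for $f_\lambda$ whenever $\|\lambda\|<1/(2C)$.

Let $a=|A_0(\bar x)|$. By A3, the vectors $\nabla g(\bar x)\lambda$ obtained from these $\lambda$ form a set of positive $a$-dimensional Hausdorff measure.

At a zero of $\eta$ we have $\nabla\eta=0$. A stationary point of the stated kind would therefore give

$$\nabla g(\bar x)\lambda=\nabla_x\psi(\bar x,\mu;\epsilon_j).$$

As $\mu$ and $j$ vary, the right-hand side ranges over a countable union of locally Lipschitz images of $\mathbb R^k$. Since $k<a$, this union has $a$-dimensional measure zero. We take $f=f_\lambda$ with $\nabla g(\bar x)\lambda$ outside it. □

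If $\bar x$ has the largest active set among feasible points, the problem just constructed satisfies the assumptions of Section 1 and has $s=|A_0(\bar x)|$. Thus, for every system of constraints satisfying A1 and A3, the bound $k\ge s$ cannot be lowered within this class of functions.

## A. Appendix

### A.1. Proof of Proposition 4.2

Suppose that the assertion fails. Then there are $\epsilon^j\to0$ and $(x^j,\mu^j)\in\Omega_{\epsilon^j}$ such that

$$\|\nabla L_c\|<\|\gamma\|+\epsilon^3\|r\|. \tag{23}$$

Here and below we omit the index $j$, and all statements refer to large $j$. By Proposition 3.3 we may suppose that $x\to\bar x\in\mathcal C$.

On $\mathcal C$, Proposition 2.1(a) gives

$$\|B\|\le C,\qquad \|r\|\le C(1+\|\mu\|),\qquad\|\nabla_x\lambda\|+\|\nabla_xr\|\le C(1+\|\mu\|)/\epsilon.$$

From (17) and (23) we therefore obtain

$$\|\nabla_xL(x,\hat\lambda)\|\le C(1+\|\mu\|)\Big(\frac{\|\gamma\|}\epsilon+\epsilon\|r\|\Big). \tag{24}$$

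*Step 1: $\bar x$ is feasible.* By (9), $\gamma\to\rho(\bar x)$. Under A2(a), Proposition 3.3 gives $\rho(\bar x)=0$.

Under A2(b), multiply (24) by $\tau$. The right-hand side becomes at most $C\tau(1+\|\mu\|)^2/\epsilon\le C\epsilon^2$. On the left,

$$\tau\nabla_xL(x,\hat\lambda)=\tau\nabla f(x)+\nabla g(x)(\tau\lambda+\gamma)\to\nabla g(\bar x)\rho(\bar x).$$

So $\nabla g(\bar x)\rho(\bar x)=0$, and again $\bar x\in\mathcal F$. In particular $\gamma\to0$, and Lemma 3.1(a) applies at $\bar x$.

*Step 2: $\mu$ is bounded.* Put $t=\|\mu\|\,\|\gamma\|$. Take the inner product of (18) with $\mu$ and use (23). This gives

$$2\epsilon^2(B\mu)^\top r\le(1+\sqrt m)\,t-\epsilon^{-3}t^2+\epsilon^3\|\mu\|\,\|r\|\le C\epsilon^3(1+\|\mu\|^2).$$

By (12) and Lemma 3.1(a), $(B\mu)^\top r\ge\sigma^2\|\mu\|^2-C\|\mu\|$. Hence

$$\sigma^2\|\mu\|^2-C\|\mu\|\le C\epsilon(1+\|\mu\|^2).$$

So $\mu$ is bounded, and with it $\lambda$ and $r$.

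*Step 3: $\bar x$ is a KKT point.* We have $\hat\lambda\in N_Z(z)$ and $z=g(x)-\gamma\to g(\bar x)$. Thus $\hat\lambda$ is supported on $A_0(\bar x)$. By A3 and (24),

$$\|\hat\lambda\|\le C\|\nabla g(x)\hat\lambda\|\le C(1+\|\gamma\|/\epsilon).$$

Also $\|\gamma\|=\tau\|\hat\lambda-\lambda\|\le C\epsilon^3(1+\|\hat\lambda\|)$. These two inequalities show that $\hat\lambda$ is bounded and that

$$\|\gamma\|\le C\epsilon^3. \tag{25}$$

The right-hand side of (24) now tends to zero. Any limit point of $\hat\lambda$ therefore forms a KKT pair with $\bar x$.

It follows that $|A_0(\bar x)|\le s\le k$. So $\bar x$ lies in the open set $\mathcal S_{\epsilon_0}$ for some $\epsilon_0>0$, and hence $x\in\mathcal S_{\epsilon_0}\subseteq\mathcal S_\epsilon$.

*Step 4: $\gamma=0$ and $r=0$.* If $\hat\lambda_i\ne0$, then $z_i\in\{l_i,u_i\}$. By (25), for such $i$,

$$|d_i(x)|\le C|\gamma_i|\le\epsilon. \tag{26}$$

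Proposition 2.1(b) therefore shows that $\hat\mu:=W^\top\hat\lambda$ satisfies $W\hat\mu=\hat\lambda$. Put $\Delta=\|\mu-\hat\mu\|$ and $\hat r=r(x,\hat\mu;\epsilon)$. Then

$$\|\gamma\|=\tau\|W(\hat\mu-\mu)\|\le\sqrt m\,\epsilon^3\Delta,\qquad r=\hat r+B(\mu-\hat\mu). \tag{27}$$

The three blocks of $\hat r$ are $\nabla g(x)^\top\nabla_xL(x,\hat\lambda)$, $D(x)\hat\lambda$ and $0$. By (24), (26) and (27),

$$\|\hat r\|\le C\Big(\frac{\|\gamma\|}\epsilon+\epsilon\|r\|\Big)\le C\epsilon\,(\Delta+\|\hat r\|).$$

Consequently

$$\|\hat r\|\le C\epsilon\Delta,\qquad\|r\|\le C\Delta. \tag{28}$$

Next, (18), (23) and (25) give

$$2\epsilon^2\|B^\top r\|\le C\|\gamma\|+\epsilon^3\|r\|\le C\epsilon^3\Delta,$$

where the last inequality uses (27) and (28). Therefore

$$\sigma^2\Delta\le\|B^\top B(\mu-\hat\mu)\|\le\|B^\top r\|+\|B^\top\hat r\|\le C\epsilon\Delta.$$

For large $j$ this forces $\Delta=0$. By (27) and (28), $\gamma=0$ and $r=0$, which contradicts the strict inequality (23). □

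### A.2. Proof of Lemma 6.1

Since $\mathcal F\cap\mathcal K$ is compact, it suffices to prove the assertion in a neighborhood of one point $\bar x\in\mathcal F$. Let $A=A_0(\bar x)$.

Choose the neighborhood and $\hat\epsilon$ so that $d_i(x)\ge3\hat\epsilon$ there for all $i\notin A$. For these indices and $\epsilon\le\hat\epsilon$, we have $\lambda_i=0$ by (3) and $l_i<g_i(x)<u_i$. Hence $\gamma_i=0$. If $A$ is empty, we take $x'=x$ and the proof is complete.

Otherwise, consider the equation

$$g_A\big(x+\nabla g_A(x)t\big)=g_A(x)-w$$

in the unknown $t\in\mathbb R^{|A|}$. By A3, the implicit function theorem applies at $(x,t,w)=(\bar x,0,0)$. It gives a $C^1$ solution $t(x,w)$ with $t(x,0)=0$. Hence $\|t(x,w)\|\le C\|w\|$ for $x$ near $\bar x$ and small $w$.

By (9), after shrinking the neighborhood and $\hat\epsilon$, the vector $\gamma$ is as small as we wish, uniformly in $\mu$. Put

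$$t=t(x,\gamma_A),\qquad x'=x+\nabla g_A(x)t.$$

Then $\|x'-x\|\le C\|\gamma\|$ and $g_A(x')=z_A$. The other constraints hold strictly at $x'$, because $x'$ is close to $\bar x$. Thus $x'\in\mathcal F$.

Since $\lambda$ is supported on $A$, we have $\lambda^\top(g(x')-g(x))=-\lambda^\top\gamma$. Taylor's formula gives

$$\begin{aligned}
f(x')-f(x)-\lambda^\top\gamma&=L(x',\lambda)-L(x,\lambda)\\
&\le t^\top\nabla g_A(x)^\top\nabla_xL(x,\lambda)+C(1+\|\mu\|)\|\gamma\|^2\\
&\le C\|\gamma\|\,\|r\|+C(1+\|\mu\|)\|\gamma\|^2\\
&\le\frac{\epsilon^2}2\|r\|^2+C\epsilon\,\frac{\|\gamma\|^2}\tau .
\end{aligned}$$

The last line uses Young's inequality and the identity $\epsilon/\tau=(1+\|\mu\|^2)/\epsilon^2$. If $C\hat\epsilon\le1/4$, substitution into (13) gives (21). □

### A.3. Proof of Proposition 5.1

Write $A_0$ and $A_+$ for the two index sets at $(\bar x,\bar\lambda)$. Let $\epsilon$ be so small that $d_i(\bar x)>3\epsilon$ for all $i\notin A_0$.

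Near $\bar x$ the weights $a_i,b_i$ equal $1$ on $A_0$ and $0$ elsewhere. By (4) and (5), $W$ is then constant: the row of the $j$-th active constraint is $e_j^\top$, and the other rows vanish. In particular $\|W\|\le1$. The vector $\bar\mu$ and the matrices $B$ and $T=(\nabla_xr)^\top$ at $(\bar x,\bar\mu)$ do not depend on $\epsilon$.

Near $(\bar x,\bar\mu)$ the components of $\gamma$ are as follows:

- for $i\in A_+$, $\gamma_i=g_i(x)-g_i(\bar x)$;
- for $i\in A_0\setminus A_+$, $\gamma_i$ equals either $g_i(x)-g_i(\bar x)$ or $-\tau\lambda_i$;
- for $i\notin A_0$, $\gamma_i=0$.

By (17) and (18), at each nearby point $\nabla L_c$ coincides with the gradient of one of the $C^2$ functions

$$\Phi_J=f+\lambda_J^\top\big(g_J-g_J(\bar x)\big)+\frac{\|g_J-g_J(\bar x)\|^2}{2\tau}-\frac\tau2\|\lambda_{A_0\setminus J}\|^2+\epsilon^2\|r\|^2,\qquad A_+\subseteq J\subseteq A_0.$$

A continuous selection of finitely many $C^1$ maps is locally Lipschitz, and its generalized Jacobian lies in the convex hull of the Jacobians of these maps [17, Chapter 4]. It therefore suffices to examine the Hessians of the $\Phi_J$ at $(\bar x,\bar\mu)$.

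Let $w=W\nu$, and let $\bar\tau\le\epsilon^3$ be the value of $\tau$ at $\bar\mu$. The quadratic form of the Hessian in the direction $(\xi,\nu)$ is

$$Q_J=\xi^\top H\xi+2w_J^\top\nabla g_J^\top\xi+\frac{\|\nabla g_J^\top\xi\|^2}{\bar\tau}-\bar\tau\|w_{A_0\setminus J}\|^2+2\epsilon^2\|T\xi+B\nu\|^2.$$

Under the hypothesis of (a), Debreu's lemma [3] gives $\kappa,\beta>0$ such that

$$\xi^\top H\xi+\kappa\|\nabla g_{A_+}^\top\xi\|^2\ge\beta\|\xi\|^2\qquad\text{for all }\xi.$$

We also have

$$2w_J^\top\nabla g_J^\top\xi\ge-\frac{\|\nabla g_J^\top\xi\|^2}{2\bar\tau}-2\bar\tau\|w_J\|^2,\qquad 2\|T\xi+B\nu\|^2\ge\sigma^2\|\nu\|^2-2\|T\xi\|^2.$$

Hence, if $2\kappa\epsilon^3\le1$,

$$Q_J\ge(\beta-2\epsilon^2\|T\|^2)\|\xi\|^2+(\sigma^2\epsilon^2-2\epsilon^3)\|\nu\|^2.$$

This is positive definite for small $\epsilon$, which proves (a).

For (b), take the given $\xi$ and $\nu=0$. Then $Q_J=\xi^\top H\xi+2\epsilon^2\|T\xi\|^2$ for every $J$, and this is negative for small $\epsilon$. □
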